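# A CRITERION FOR AVERAGE CONVERGENCE OF THE GENERALIZED PROJECTION METHOD IN ALL NORMS OF A FINITE-DIMENSIONAL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized projection (mirror descent) method for a solvable variational inequality with a maximal monotone operator. The space is finite-dimensional, its norm is smooth and strictly convex, and the stepsizes satisfy the analogue of Bruck's summability conditions. We determine exactly the problems for which the stepsize-weighted Cesàro averages converge to a single solution in every such norm. There is only one obstruction: a five-dimensional linear piece of the problem, formed by two rotations and a segment of solutions. In particular, Bruck's Hilbert space ergodic theorem holds in every such norm up to dimension four. The proof combines occupation measures with Minkowski's inequality for mixed areas. In dimension five we construct a norm, arbitrarily close to the Euclidean one, and an operator for which the averages diverge from an open set of initial points, for all sufficiently small stepsizes of order $n^{-\gamma}$, $1/2<\gamma\le1$.

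*2020 Mathematics Subject Classification:* 47J20, 47H25, 90C33, 37J46.

*Key words and phrases:* Variational inequality, monotone operator, generalized projection, mirror descent, Cesàro averages, nonlinear ergodic theorem, mixed area, horseshoe.

## 1. Introduction

We consider the variational inequality: find $x^*\in\Omega$ such that

$$\langle w,y-x^*\rangle\ge0\quad\text{for all }y\in\Omega,\ w\in Ay. \tag{1.1}$$

The following assumptions are in force throughout.

(i) $B$ is a finite-dimensional real space with a smooth and strictly convex norm.

(ii) $\Omega\subset B$ is closed and convex, $A:B\rightrightarrows B^*$ is maximal monotone, and $\Omega\subset\operatorname{int}\operatorname{dom}A$.

(iii) The solution set $M$ of (1.1) is nonempty.

Let $J$ be the normalized duality mapping, $\pi_\Omega$ the generalized projection (see Section 2), and $\rho_{B^*}$ the modulus of smoothness of $B^*$. The method under study is

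$$x^0\in\Omega,\qquad x^{n+1}=\pi_\Omega[Jx^n-\lambda_nu^n],\quad u^n\in Ax^n, \tag{1.2}$$

where

$$\lambda_n>0,\qquad\sum_{n}\lambda_n=\infty,\qquad\sum_{n}\rho_{B^*}(\lambda_n\|u^n\|_*)<\infty. \tag{1.3}$$

It is a form of mirror descent [16], and it includes the normalized steps $\lambda_n=\alpha_n/\|u^n\|_*$. Its Cesàro averages are

$$v^m=\frac1{t_m}\sum_{n<m}\lambda_nx^n,\qquad t_m=\sum_{n<m}\lambda_n. \tag{1.4}$$

The iterates themselves need not converge, as a rotation of the plane shows. In a Hilbert space, Bruck [8] proved that $v^m$ converges weakly to one point of $M$. This is the counterpart of Baillon's nonlinear ergodic theorem [5]; for the failure of strong convergence in the latter, see [6] and its references.

Averages in Banach spaces were studied by Alber, Iusem and Solodov [3] for subdifferentials, and by Alber [1] for monotone operators. The conclusion there is that their accumulation points are solutions (on the choice of weights, see Remark 3.5). Convergence of the whole sequence is obtained in [1] when $M$ is a singleton, or under an additional hypothesis on the averages themselves [1, Remark 4.10]. The difficulty is present already in finite dimension. The Lyapunov functional controls $Jx^n$, one averages $x^n$, and $J$ is nonlinear.

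Our purpose is to find all problems (1.1) for which Bruck's theorem holds regardless of the norm. Let $N_\Omega$ be the normal cone and put $\tilde A=A+N_\Omega$. We say that (1.1) *contains a double rotation* if there are a point $z$, linearly independent vectors $e_0,\dots,e_4\in B$, and functionals $f_1,\dots,f_4\in B^*$ with $\langle f_i,e_j\rangle=\delta_{ij}$, such that

$$s_2f_1-s_1f_2+s_4f_3-s_3f_4\in\tilde A\Big(z+\sum_{j=0}^4s_je_j\Big)\quad\text{for all }s\in\mathbb R^5\text{ near }0. \tag{1.5}$$

This condition does not involve the norm. We prove three results.

1) If there is no double rotation, the averages converge in every norm satisfying (i) (Theorem 3.2). This covers all problems with $\dim\Omega\le4$, and several classes of problems in arbitrary dimension (Corollary 3.3).

2) If there is a double rotation, then in a suitable norm the averages of some sequence (1.2) diverge. This happens for every nonsummable stepsize sequence with sufficiently small $\sum\lambda_n^2$, and for every prescribed nonsummable sequence of averaging weights (Theorem 4.2).

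3) For a particular norm and operator in dimension five, and for the usual power stepsizes with a small constant, divergence occurs on an open set of initial points (Theorem 4.5). Thus the ergodic theorem cannot be restored by discarding a null set of initial points.

Several ingredients come from earlier work. The Hamiltonian and recurrent character of continuous-time mirror dynamics in zero-sum games is described in [4, 14], and chaos in such dynamics was observed numerically in [19]. Occupation measures are an established tool for small-step algorithms; see [7]. Our reduction to a skew operator resembles the description of limit sets of Hilbert space contraction semigroups in [9]. The horseshoe in Section 4 is obtained by the method of Holmes and Marsden [11]. For a different process, fictitious play, nonconvergence inside the equilibrium set was recently proved by Moon [15].

## 2. Generalized Projections and the Lyapunov Functional

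Put $h=\frac12\|\cdot\|^2$ and $h^*=\frac12\|\cdot\|_*^2$. Then $J=\nabla h$ is a homeomorphism with inverse $J^*=\nabla h^*$. The generalized projection $\pi_\Omega\varphi$ of [2] is the minimizer of $h-\langle\varphi,\cdot\rangle$ on $\Omega$. Thus

$$x=\pi_\Omega\varphi\iff\varphi-Jx\in N_\Omega(x). \tag{2.1}$$

We use the Lyapunov functional

$$D(y,x)=h(y)-h(x)-\langle Jx,y-x\rangle\ge\tfrac12(\|x\|-\|y\|)^2.$$

By (ii), $A$ has a closed graph and is bounded on bounded subsets of $\Omega$, and $\tilde A$ is maximal monotone [18, Chapter 12]. Consequently $M=\tilde A^{-1}(0)$.

For $\psi$ in a fixed bounded set and all $\varphi\in B^*$,

$$h^*(\varphi+\psi)-h^*(\varphi)-\langle\psi,J^*\varphi\rangle\le C(1+\|\varphi\|_*)\,\rho_{B^*}(\|\psi\|_*). \tag{2.2}$$

Indeed, let $R=\|\varphi\|_*$ and $a=\|\psi\|_*$. The left side is at most

$$h^*(\varphi+\psi)+h^*(\varphi-\psi)-2h^*(\varphi)\le2R^2\rho_{B^*}(a/R)+2a^2.$$

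It remains to use the convexity of $\rho_{B^*}$ and Figiel's inequality $\rho_{B^*}(s)/s^2\le C\rho_{B^*}(t)/t^2$ for $s\ge t>0$ [13, Section 1.e].

To treat stability at the same time, we also consider the perturbed method

$$x^{n+1}=\pi_\Omega[Jx^n-\lambda_n(u^n+b^n)],\qquad u^n\in Ax^n. \tag{2.3}$$

Call a sequence (2.3) *admissible* if it is bounded, (1.3) holds with $u^n+b^n$ in place of $u^n$, and both series $\sum\lambda_nb^n$ and $\sum\lambda_n\langle b^n,x^n\rangle$ converge.

**Lemma 2.1.** *Every sequence generated by (1.2), (1.3) is bounded, and hence admissible with $b^n=0$. For every admissible sequence, $x^{n+1}-x^n\to0$, and there are*

$$\nu^n\in N_\Omega(x^{n+1}),\qquad\varphi^n=Jx^n+o(1),\qquad d_n(y)=D(y,x^n)+o(1)\quad(y\in\Omega)$$

*such that*

$$\varphi^{n+1}=\varphi^n-\lambda_n(u^n+\nu^n), \tag{2.4}$$

$$d_{n+1}(y)=d_n(y)-\lambda_n\langle u^n,x^n-y\rangle-\lambda_n\langle\nu^n,x^{n+1}-y\rangle. \tag{2.5}$$

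*Moreover, $D(y,x^n)$ converges for every $y\in M$.*

*Proof.* Put $w^n=u^n+b^n$. By (2.1), $Jx^{n+1}=Jx^n-\lambda_n(w^n+\nu^n)$ with $\nu^n\in N_\Omega(x^{n+1})$. Direct calculation gives

$$D(y,x^{n+1})=D(y,x^n)-\lambda_n\langle w^n,x^n-y\rangle-\lambda_n\langle\nu^n,x^{n+1}-y\rangle+\gamma_n,$$

where

$$\gamma_n=\lambda_n\langle w^n,x^n-x^{n+1}\rangle-D(x^{n+1},x^n)=\max_{x\in\Omega}\{\lambda_n\langle w^n,x^n-x\rangle-D(x,x^n)\}\ge0.$$

Maximizing over $B$ instead of $\Omega$ and using (2.2), we get

$$\gamma_n\le C(1+\|x^n\|)\rho_n,\qquad\rho_n=\rho_{B^*}(\lambda_n\|w^n\|_*).$$

If $b^n=0$ and $y\in M$, both subtracted terms are nonnegative. Hence $1+D(y,x^{n+1})\le(1+C'\rho_n)(1+D(y,x^n))$, which proves boundedness.

For an admissible sequence we have $\sum\gamma_n<\infty$ and $\lambda_nw^n\to0$. Since $\gamma_n\ge0$, it follows that $D(x^{n+1},x^n)\to0$. Strict convexity and compactness give $x^{n+1}-x^n\to0$. Now set

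$$\varphi^n=Jx^n-\sum_{k\ge n}\lambda_kb^k,\qquad d_n(y)=D(y,x^n)+\sum_{k\ge n}\big(\gamma_k-\lambda_k\langle b^k,x^k-y\rangle\big).$$

Then (2.4) and (2.5) hold. For $y\in M$, the sequence $d_n(y)$ is bounded and nonincreasing. ∎

## 3. Convergence and Stability Analysis for Problems without Double Rotations

We begin with a geometric lemma. It rests on Minkowski's inequality for mixed areas [20, Section 7.2]. Let $Q$ be a planar convex body with outer unit normal $\mathbf n$, and let $Q'$ be a nonempty compact convex planar set with support function $h_{Q'}$. Then

$$\int_{\partial Q}h_{Q'}(\mathbf n)\,ds\ge2\sqrt{|Q|\,|Q'|},\qquad\int_{\partial Q}h_Q(\mathbf n)\,ds=2|Q|, \tag{3.1}$$

where $|\cdot|$ denotes area.

Let $\sigma$ be a skew bilinear form on a finite-dimensional space $L$, with kernel $K$. Let $H:L^*\to\mathbb R$ be strictly convex, coercive and of class $C^1$. We call a compactly supported probability measure $m$ on $L^*$ *stationary* if

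$$\int\sigma(\nabla H,\nabla\Phi)\,dm=0\quad\text{for all }\Phi\in C^1(L^*). \tag{3.2}$$

Taking linear $\Phi$ shows that $k(m):=\int\nabla H\,dm$ belongs to $K$.

**Lemma 3.1.** *Suppose that $\operatorname{rank}\sigma\le2$. Let $m,m'$ be stationary measures carried by $\{H=E,\ \psi|_K=c\}$ and $\{H=E,\ \psi|_K=c'\}$, respectively. If $c=c'$, then $m=m'$. If $c\ne c'$, then at least one of the numbers $\langle c-c',k(m)\rangle$ and $\langle c'-c,k(m')\rangle$ is positive.*

*Proof.* If $\sigma=0$, the measures are point masses, and the assertion follows from strict convexity. Otherwise choose coordinates $\psi=(\xi,c)\in\mathbb R^2\times K^*$ in which

$$\sigma(\nabla H,\nabla\Phi)=\det(\nabla_\xi H,\nabla_\xi\Phi).$$

Put $Q_c=\{\xi:H(\xi,c)\le E\}$. Either $Q_c$ is a single point, at which $\nabla_\xi H=0$, or it is a convex body bounded by a $C^1$ curve on which $\nabla_\xi H\ne0$.

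In the first case $m$ is a point mass. In the second, (3.2) says that the measure $|\nabla_\xi H|\,m$ annihilates the arc length derivative of every $C^1$ function on $\partial Q_c$. It is therefore a multiple of arc length, so that

$$dm=\frac{ds}{T|\nabla_\xi H|} \tag{3.3}$$

with a normalizing constant $T>0$. This proves the first assertion.

Let $c\ne c'$. By symmetry we may assume $|Q_c|\le|Q_{c'}|$. If $H(\xi,c)=E$ and $\xi'\in Q_{c'}$, strict convexity gives

$$\nabla_\xi H(\xi,c)\cdot(\xi'-\xi)<\langle c-c',\nabla_cH(\xi,c)\rangle.$$

When $Q_c$ is a point, this is the required inequality. Otherwise divide by $|\nabla_\xi H|$, maximize over $\xi'$, and integrate along $\partial Q_c$. By (3.3) and (3.1),

$$T\langle c-c',k(m)\rangle>\int_{\partial Q_c}(h_{Q_{c'}}-h_{Q_c})(\mathbf n)\,ds\ge2\sqrt{|Q_c|\,|Q_{c'}|}-2|Q_c|\ge0.\qquad∎$$

**Theorem 3.2.** *Suppose that (i)–(iii) hold and that (1.1) contains no double rotation. Then the averages (1.4) of every sequence generated by (1.2), (1.3) converge to a point of $M$. The same is true for every admissible sequence (2.3).*

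*Proof.* The probability measures

$$\frac1{t_m}\sum_{n<m}\lambda_n\delta_{(x^n,u^n)}$$

are carried by one compact subset of the graph of $A|_\Omega$. Sum (2.5) and recall that $\langle\nu^n,x^{n+1}-y\rangle\ge0$. We find that every weak limit point $\mu$ of these measures satisfies

$$\int\langle u,x-y\rangle\,d\mu\le0\quad\text{for all }y\in\Omega. \tag{3.4}$$

By monotonicity, $u$ can be replaced here by any $w\in Ay$. Hence $\int x\,d\mu\in M$, and all accumulation points of $\{v^m\}$ are solutions.

Assume that there are two different accumulation points $v_1,v_2$. Choose subsequences along which the measures converge to limits $\mu_1,\mu_2$ with $\int x\,d\mu_j=v_j$. Put

$$\mu=\tfrac12(\mu_1+\mu_2),\qquad z=\tfrac12(v_1+v_2)\in M,\qquad\bar u=\int u\,d\mu.$$

Let $X$ be the projection of $\operatorname{supp}\mu$ to $B$, and let $L=\operatorname{span}(X-z)$.

*Step 1. A linear piece of the graph.* Monotonicity gives

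$$\int\langle u,x-z\rangle\,d\mu=\frac12\iint\langle u-u',x-x'\rangle\,d\mu\,d\mu\ge0.$$

By (3.4) this integral is zero. Then (3.4) reads $\langle\bar u,y-z\rangle\ge0$ for $y\in\Omega$. Since $z$ is the mean of $x$, equality holds for $y\in X$. Therefore $\bar u|_L=0$, and $-\bar u\in N_\Omega(x)$ for all $x\in X$.

Let $\mu'$ be the image of $\mu$ under $(x,u)\mapsto(x,u-\bar u)$. The measure

$$\tilde\mu=\tfrac12\mu'+\tfrac14\delta_{(v_1,0)}+\tfrac14\delta_{(v_2,0)}$$

is carried by the graph of $\tilde A$. It has barycenter $(z,0)$ and satisfies $\int\langle w,x-z\rangle\,d\tilde\mu=0$. The same double integral identity shows that

$$\langle w-w',x-x'\rangle=0\quad\text{for all }(x,w),(x',w')\in\operatorname{supp}\tilde\mu. \tag{3.5}$$

For a convex combination $(\bar x,\bar w)=\sum p_i(x_i,w_i)$ of such points, and any $(y,w)$ in the graph of $\tilde A$, (3.5) gives

$$\langle\bar w-w,\bar x-y\rangle=\sum p_i\langle w_i-w,x_i-y\rangle\ge0.$$

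By maximality, the convex hull of $\operatorname{supp}\tilde\mu$ lies in the graph of $\tilde A$. A barycenter belongs to the relative interior of the convex hull of the support. Thus, if $F$ is the linear span of $\operatorname{supp}\tilde\mu-(z,0)$, then

$$w\in\tilde A(z+y)\quad\text{for all sufficiently small }(y,w)\in F. \tag{3.6}$$

Integrating (3.5) in $(x',w')$ gives $\langle w,x-z\rangle=0$ on the support. Together with (3.5), this yields $\langle w,y'\rangle=-\langle w',y\rangle$ for all $(y,w),(y',w')\in F$. The projection of $F$ to $B$ is $L$. Hence

$$\sigma(y,y')=\langle w,y'\rangle,\qquad(y,w)\in F,\ y'\in L,$$

is a well-defined skew form on $L$, and

$$u|_L=\sigma(x-z,\cdot)\quad\text{on }\operatorname{supp}\mu. \tag{3.7}$$

The vector $e_0=v_1-v_2$ satisfies $(e_0,0)\in F$. In particular, it belongs to $K=\ker\sigma$.

Suppose that $\operatorname{rank}\sigma\ge4$. Choose $e_1,\dots,e_4\in L$ with $\sigma(e_2,e_1)=\sigma(e_4,e_3)=1$, the pair $e_1,e_2$ being $\sigma$-orthogonal to the pair $e_3,e_4$. Choose $w_j$ with $(e_j,w_j)\in F$, and put

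$$(f_1,f_2,f_3,f_4)=(w_2,-w_1,w_4,-w_3).$$

Then (3.6) gives (1.5), contrary to the hypothesis. Consequently $\operatorname{rank}\sigma\le2$.

*Step 2. The limit measures are stationary.* The function $g(y)=D(z+y,z)$ on $L$ is differentiable, strictly convex and superlinear. Its conjugate $H=g^*$ has the same properties. Put $\psi(x)=(Jx-Jz)|_L$. For $x\in z+L$,

$$\nabla H(\psi(x))=x-z,\qquad H(\psi(x))=D(z,x).$$

Every point of $X$ is an accumulation point of $\{x^n\}$. By Lemma 2.1, $D(y,\cdot)$ is therefore constant on $X$ for each $y\in M$. So $H\circ\psi$ has a constant value $E$ on $X$. Considering $D(y,\cdot)-D(z,\cdot)$, we also get

$$\langle Jx-Jx',y-z\rangle=0\qquad(x,x'\in X,\ y\in M). \tag{3.8}$$

Fix $j\in\{1,2\}$. All limits in $m$ below are taken along the subsequence defining $\mu_j$. For $y\in X\cup\{z\}$, (3.7) gives

$$\int\langle u,x-y\rangle\,d\mu_j=\sigma(v_j-z,z-y)=0.$$

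Hence (2.5) implies $\sum_{n<m}\lambda_n\langle\nu^n,x^{n+1}-y\rangle=o(t_m)$. The terms of these sums are nonnegative, and $\langle\nu^n,y-z\rangle$ is the difference of the pairings for $z$ and for $y$. Since $X-z$ spans $L$, we conclude that

$$\sum_{n<m}\lambda_n\big\|\nu^n|_L\big\|=o(t_m). \tag{3.9}$$

Put $\psi^n=(\varphi^n-Jz)|_L$. Both $\psi^n$ and $\psi^{n+1}$ equal $\psi(x^n)+o(1)$. For $\Phi\in C^1(L^*)$, (2.4) therefore gives

$$\Phi(\psi^{n+1})-\Phi(\psi^n)=-\lambda_n\big\langle(u^n+\nu^n)|_L,\ \nabla\Phi(\psi(x^n))+o(1)\big\rangle.$$

Sum over $n<m$, divide by $t_m$, and use (3.7) and (3.9). The result is that the image $m_j$ of $\mu_j$ under $(x,u)\mapsto\psi(x)$ satisfies (3.2).

*Step 3. Localization.* Disintegrate $m_j$ with respect to $c=\psi|_K$, and denote the conditional measures by $m_{j,c}$. Apply (3.2) to functions $\chi(\psi|_K)\Phi(\psi)$ with $\chi\in C^1(K^*)$. The gradient of the first factor lies in $K$ and contributes nothing. Letting $\Phi$ run through a countable dense family, we see that almost every $m_{j,c}$ is stationary.

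Next, $u|_K=0$ on $\operatorname{supp}\mu_j$ by (3.7). Hence (2.4) and (3.9) give

$$\sum_{n<m}\big\|(\psi^{n+1}-\psi^n)|_K\big\|=o(t_m).$$

Let $\chi\ge0$ be Lipschitz on $K^*$. Multiply (2.5) by $\chi(\psi^n|_K)$ and sum by parts. Since $d_n(y)$ is bounded, the last estimate and monotonicity yield

$$\int\chi(\psi(x)|_K)\,\langle w,x-y\rangle\,d\mu_j\le0\qquad(y\in\Omega,\ w\in Ay).$$

Using a countable dense set of pairs $(y,w)$, we obtain

$$z+k(m_{j,c})\in M\quad\text{for almost every }c. \tag{3.10}$$

*Step 4. Conclusion.* Discard the null sets of values $c$ for which $m_{j,c}$ fails to be stationary, to satisfy (3.10), or to be carried by $\psi(X)\cap\{\psi|_K=c\}$. Take any two remaining measures $m_{j,c}$ and $m_{j',c'}$. By (3.8) and (3.10),

$$\langle c-c',k(m_{j,c})\rangle=\langle c-c',k(m_{j',c'})\rangle=0.$$

Lemma 3.1 forces $c=c'$, and then equality of the two measures. Thus $m_1=m_2$, and

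$$v_1=z+k(m_1)=z+k(m_2)=v_2.$$

This contradiction completes the proof. ∎

**Corollary 3.3.** *Under (i)–(iii), the conclusion of Theorem 3.2 holds in each of the following cases.*

a) *$\dim\Omega\le4$, or $\dim\Omega-\dim M\le3$.*

b) *$A=\partial f+P^*A_1P$, where $f:B\to\mathbb R$ is convex, $P:B\to\mathbb R^3$ is linear, and $A_1$ is an everywhere defined maximal monotone operator on $\mathbb R^3$.*

c) *$B=Y\times\mathbb R$, and $A=\partial_y\Lambda\times\partial_t(-\Lambda)$ for a finite convex-concave function $\Lambda(y,t)$. This includes Lagrangians with one functional constraint.*

*Proof.* Suppose that (1.5) holds. Let $L=\operatorname{span}(e_0,\dots,e_4)$, and write (1.5) as $Ty\in\tilde A(z+y)$ for small $y\in L$. The form $\sigma(y,y')=\langle Ty,y'\rangle$ is skew and has rank four. Normals to $\Omega$ at these points $z+y$ vanish on $L$.

a) The set $M$ contains a segment in the direction $e_0$. For $z'\in M$, monotonicity gives $\langle Ty,z-z'\rangle\ge0$ for all small $y$. So $f_1,\dots,f_4$ vanish on $M-z$. They are independent on $L$, and therefore $\dim\Omega\ge\dim M+4\ge5$.

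For b) and c) we use the following observation. Suppose that subgradients $w(y)$ of a convex function on an open convex set satisfy $\langle w(y)-w(y'),y-y'\rangle=0$ identically. Then all the subgradient inequalities are equalities, so the function is affine and $w$ is constant.

b) Both summands of $A$ are monotone and $\sigma$ is skew. Hence the observation applies to the $\partial f$-component of $(Ty)|_L$. It follows that $L\cap\ker P\subset\ker\sigma$. This is impossible, because $\dim(L\cap\ker P)\ge2$.

c) Apply the observation to $\Lambda(z+\cdot)$ on $L_1=L\cap(Y\times\{0\})$. It shows that $\sigma$ vanishes on $L_1\times L_1$. Since $L_1$ has codimension at most one in $L$, the rank of $\sigma$ is at most two, a contradiction. ∎

**Remark 3.4.** Let $\Omega$ be bounded, and let the steps be deterministic with $\sum\lambda_n=\infty$ and $\sum\rho_{B^*}(\lambda_n)<\infty$. Then $\sum\lambda_n^2<\infty$. If $b^n$ are uniformly bounded martingale differences, the martingale convergence theorem shows that (2.3) is almost surely admissible. Theorem 3.2 thus applies to the stochastic method.

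Homogeneity of $h$ was not used in this section. The theorem therefore also holds for mirror descent with any differentiable strongly convex $h:B\to\mathbb R$, provided that $\sum\lambda_n=\infty$ and $\sum\lambda_n^2\|u^n\|_*^2<\infty$. In that case Lemma 2.1 follows from $\gamma_n\le C\lambda_n^2\|u^n\|_*^2$.

**Remark 3.5.** For normalized steps, the averages in [1] carry the weights $\alpha_n$. For nonpotential operators these must be replaced by $\lambda_n=\alpha_n/\|u^n\|_*$, as in (1.4). To see this, take Euclidean $\mathbb R^3$ with

$$\Omega=\{x_3=0\},\qquad Ax=(x_2-x_3,\,-x_1,\,x_1+2),\qquad M=\{0\}.$$

In complex notation, $x^{n+1}=(1+i\lambda_n)x^n$. If $x^0\ne0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, the $\lambda_n$-weighted iterates become uniformly distributed on a circle. The $\alpha_n$-weighted averages then converge to $\int x|Ax|\,d\theta\big/\int|Ax|\,d\theta$. The first coordinate of this point is positive, so it is not a solution.

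## 4. Divergence Analysis for Problems with Double Rotations

We identify $\mathbb R^4$ with $\mathbb C^2$. A dot denotes the real Euclidean product, and $|\cdot|$ the Euclidean norm. On the ball $\mathbb D=\{|\zeta|\le2\}$ put

$$I=\tfrac12|\zeta_1|^2+|\zeta_2|^2,\qquad H=I+\varepsilon\Big(\operatorname{Re}(\zeta_1^2\bar\zeta_2)+\tfrac12|\zeta_1|^2+\mu\operatorname{Re}\zeta_1^2\Big). \tag{4.1}$$

Let $\Sigma=\{H=1\}$, and let $X=i\nabla H$ be the Hamiltonian vector field. The next lemma says that small-step approximations of this flow can stay for arbitrarily long times near each of two closed orbits.

**Lemma 4.1.** *There are arbitrarily small $\varepsilon>0$, and corresponding $\mu\in(0,1]$, for which $X$ has closed orbits $\Gamma_0\subset\Sigma\cap\{\zeta_1=0\}$ and $\Gamma_1\subset\Sigma\cap\{\zeta_1\ne0\}$ with the following property.*

*For any open neighborhoods $U_0,U_1$ of these orbits, there are a path $\zeta^0:[0,1]\to\Sigma$ and $\delta>0$ such that the following holds. Let $\zeta^n:[0,1]\to\mathbb C^2$ $(n\ge1)$ and $\tau_n:[0,1]\to(0,\delta]$ $(n\ge0)$ be continuous and satisfy*

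$$\operatorname{dist}(\zeta^n,\Sigma)\le\delta,\qquad|\zeta^{n+1}-\zeta^n-\tau_nX(\zeta^n)|\le\delta\tau_n,\qquad\sum_n\min\tau_n=\infty. \tag{4.2}$$

*Then, for any integers $N(n)\ge n$, there is $s\in[0,1]$ such that for each $j\in\{0,1\}$,*

$$\zeta^n(s),\dots,\zeta^{N(n)}(s)\in U_j\quad\text{for infinitely many }n.$$

*Proof. Step 1. A horseshoe.* In the region $|w|^2<7/4$, $|I-1|<1/10$, introduce canonical coordinates by

$$\zeta_1=we^{i\theta},\qquad\zeta_2=(I-|w|^2/2)^{1/2}e^{2i\theta}.$$

The equations of motion are $\dot w=i\nabla_wH$, $\dot\theta=H_I$, $\dot I=-H_\theta$, where

$$H=I+\varepsilon G(w,I)+\varepsilon\mu\operatorname{Re}(w^2e^{2i\theta}),\qquad G=(I-|w|^2/2)^{1/2}\operatorname{Re}w^2+\tfrac12|w|^2.$$

For small $\varepsilon$ we have $H_I>0$, and $H=1$ can be solved as $I=-\mathcal K(w,\theta,\mu)$. With $\theta$ as time, the flow on $\Sigma$ becomes $dw/d\theta=i\nabla_w\mathcal K$. Here

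$$\mathcal K=\mathcal K_0(w)+\mu\mathcal K_1(w,\theta)+O(\mu^2),\qquad\mathcal K_1=\varepsilon\operatorname{Re}(w^2e^{2i\theta})/H_I.$$

The function $G(\cdot,1)$ has a nondegenerate saddle at $0$. Its zero set contains the loop

$$|w|^2=2-\frac1{2\cos^2(2\arg w)}\le\frac32,\qquad\frac\pi3<\arg w<\frac{2\pi}3,$$

on which there are no critical points. Let $w_0(t)$ be a solution of $w'=i\nabla_wG(w,1)$ along this loop. It does not depend on $\varepsilon$ and decays exponentially as $|t|\to\infty$. The loop is also a homoclinic orbit for $\mathcal K_0$, with

$$\theta(t)=t/\varepsilon+\vartheta(t),\qquad\vartheta(t)=\int_0^tG_I(w_0(t'),1)\,dt'.$$

Melnikov's theorem [10, Theorem 4.5.3] gives a transversal homoclinic point of the period map, for all small $\mu\ne0$, provided that the derivative of

$$\beta\longmapsto\int_{-\infty}^\infty\mathcal K_1\big(w_0(t),\theta(t)+\beta\big)\,d\theta(t)$$

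has a simple zero. Since $d\theta=\varepsilon^{-1}H_I\,dt$, this function equals $\operatorname{Re}\big(e^{2i\beta}\mathcal F(1/\varepsilon)\big)$, where

$$\mathcal F(\omega)=\int_{-\infty}^\infty w_0(t)^2e^{2i\vartheta(t)}e^{2i\omega t}\,dt.$$

This is the Fourier transform of a nonzero, exponentially decaying function. It is therefore real-analytic and not identically zero. Fix a small $\varepsilon$ with $\mathcal F(1/\varepsilon)\ne0$, and then a small $\mu>0$.

The plane $\zeta_1=0$ is invariant, so the hyperbolic fixed point of the period map is $p_0=0$. By the Smale–Birkhoff theorem [12, Theorem 6.5.5], some iterate $\Pi$ of the period map has a compact hyperbolic set $\Lambda\ni p_0$ on which it is conjugate to the full shift on two symbols. Let $p_1$ be the other fixed point of $\Pi$ in $\Lambda$, and let $\Gamma_j$ be the closed orbit through $p_j$. By invariance of the plane, $\Gamma_1$ does not meet $\{\zeta_1=0\}$.

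*Step 2. Following an itinerary.* We use the standard crossing argument for horseshoes. Replacing $\Pi$ by an iterate, assume that its derivative on $\Lambda$ contracts stable vectors and expands unstable vectors by factors of at least $4$. Let $\Pi$ correspond to an increase of $\theta$ by $2\pi k$.

For $q\in\Lambda$ choose unit stable and unstable vectors $e^s(q),e^u(q)$. The angles between them are bounded away from $0$ and $\pi$. Put

$$R(q)=\{q+ae^s(q)+be^u(q):|a|,|b|\le\eta\}.$$

A path *crosses* $R(q)$ if it lies in $R(q)$ and joins the sides $b=\pm\eta$. In the coordinates at $q$ and $\Pi q$, the map $\Pi$ is diagonal up to $O(\eta^2)$, with multipliers of modulus at most $1/4$ and at least $4$. Hence, for small $\eta$:

$(*)$ If a path crosses $R(q)$, then every path pointwise within $\eta^2$ of its $\Pi$-image has a subpath crossing $R(\Pi q)$.

Decrease $\eta$ so that the orbit arcs $0\le\theta\le2\pi k$ starting at distance at most $3\eta$ from $p_j$ lie in $U_j$. Let $\zeta^0$ be the path in $\Sigma\cap\{\theta=0\}$ over the segment $\{be^u(p_0):|b|\le2\eta\}$. It has a subpath crossing $R(q)$ whenever $q\in\Lambda$ is close enough to $p_0$.

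Join the points $\zeta^n(s)$ by segments, and parametrize the resulting polygon by a real index. Let $(q_l)$ be an orbit of $\Pi$ in $\Lambda$ with $q_0$ close to $p_0$. We construct nested closed intervals $S_l\subset[0,1]$ and continuous real indices $n_l(s)$, $s\in S_l$, with $n_0=0$. At the index $n_l(s)$ the polygon will have $\theta=2\pi kl$, and its $w$-coordinate $w^l(s)$ will cross $R(q_l)$.

Suppose that this has been done for $l$. The point with index $n_l(s)$ is within $O(\delta)$ of the point of $\Sigma$ with the same $w$ and $\theta$. Assign the time $\tau_n$ to the $n$-th edge. By (4.2) and Gronwall's inequality, the polygon follows the exact orbit of that point within $O(\delta)$ for slightly more than $k$ turns, and $\theta$ increases strictly along it. The index $n_{l+1}(s)$ at which $\theta$ reaches $2\pi k(l+1)$ is therefore continuous in $s$. For small $\delta$, independent of $l$, we have $|w^{l+1}-\Pi(w^l)|\le\eta^2$. Now $(*)$ supplies $S_{l+1}$. Moreover, for small $\delta$, this part of the polygon lies in $U_j$ whenever $|q_l-p_j|\le\eta$.

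Each such part takes a time between two fixed positive constants. For small $\delta$ and by (4.2), we thus have $l\le n_l(s)\le\bar n_l$, with integers $\bar n_l$ independent of $s$ and of the orbit $(q_l)$.

Choose consecutive blocks of integers $[l,l']$ with $l'\ge N(\bar n_l)$, separated by sufficiently long gaps. Since $\Pi|_\Lambda$ is a full shift, there is an orbit with $q_0$ close to $p_0$ which is within $\eta$ of $p_0$ and of $p_1$ on alternate blocks. Take $s\in\bigcap S_l$. For each block,

$$[\bar n_l,N(\bar n_l)]\subset[n_l(s),n_{l'}(s)],$$

and the assertion follows. ∎

**Theorem 4.2.** *Let $B$ be finite-dimensional, let (ii) hold, and suppose that (1.1) contains a double rotation. Then there are a smooth and strictly convex norm on $B$ and a number $\delta_0>0$ with the following property. Whenever*

$$\lambda_n>0,\quad\sum\lambda_n=\infty,\quad\sum\lambda_n^2\le\delta_0,\qquad\omega_n\ge0,\quad\sum\omega_n=\infty,$$

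*there is a sequence satisfying (1.2), (1.3) whose averages $\sum_{n<m}\omega_nx^n/\sum_{n<m}\omega_n$ diverge. In particular, this applies to the averages (1.4).*

*Proof. Step 1. Reduction to dimension five.* Complete the functionals in (1.5) by $f_0$ with $\langle f_0,e_j\rangle=\delta_{0j}$. Then $B=L\oplus Z$, where $L=\operatorname{span}\{e_j\}$ and $Z=\bigcap\ker f_j$. On $L$ use the coordinates $(y,y_0)\in\mathbb C^2\times\mathbb R$, where $y=(s_1+is_2,s_3+is_4)$ and $y_0=s_0$. Denote the dual coordinates by $(\xi,c)$.

Moving $z$ slightly along $e_0$ and rescaling $e_0$, we may assume that $z=(a,1,z')$. The symplectic group acts transitively on nonzero vectors, and a symplectic change of the basis $e_1,\dots,e_4$ preserves the form of (1.5). So we may also assume that $a=0$ or $a=(0,1)$. Then

$$(-i(y-a),0,0)\in\tilde A(y,y_0,z') \tag{4.3}$$

for $(y,y_0)$ in an open ball $U$ about $(a,1)$.

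Give $Z$ a Euclidean norm, and give $B$ the $\ell_2$-sum of this norm and a norm on $L$ to be constructed. Consider the recursion

$$(y^n,y_0^n)=J_L^*(\xi^n,1),\qquad\xi^{n+1}=\xi^n+i\lambda_n(y^n-a). \tag{4.4}$$

If it stays in $U$, then $x^n=(y^n,y_0^n,z')$ satisfies (1.2). Indeed, write the left side of (4.3) as $u^n+\nu^n$ with $u^n\in Ax^n$ and $\nu^n\in N_\Omega(x^n)$. The normal cone is constant on the relatively open convex set $U\times\{z'\}\subset\Omega$. Hence $\nu^n\in N_\Omega(x^{n+1})$, and (2.1) applies.

*Step 2. The Hamiltonian.* Fix a small $\kappa>0$, and take $H$ from Lemma 4.1 with $\varepsilon$ much smaller than $\kappa$. If $a=0$, put

$$\Phi=\mathrm{id},\qquad\hat H=(H-1)(1+\kappa|\zeta_1|^2),\qquad\Theta=\zeta\cdot\nabla\hat H-2.$$

If $a=(0,1)$, put

$$\Phi(\zeta)=\big(\zeta_1e^{2i\kappa\operatorname{Im}\zeta_2},\ \zeta_2-\kappa|\zeta_1|^2\big),\qquad\hat H=H\circ\Phi-1,\qquad\Theta=a\cdot\big(\zeta-\tfrac12\nabla\hat H\big).$$

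The latter map $\Phi$ is symplectic, being the time-one map of the Hamiltonian $\kappa|\zeta_1|^2\operatorname{Im}\zeta_2$.

In both cases $\hat H$ is $C^2$-close to $I-1$, and so it is strongly convex on $\mathbb D$. Its zero set is $\hat\Sigma=\Phi^{-1}\Sigma$. On this set $\Phi$ carries the field $i\nabla\hat H$ to a positive multiple of $X$. Differentiating (4.1), we find on $\hat\Sigma$

$$\Theta=(2\kappa+O(\varepsilon))|\zeta_1|^2\ \text{ if }a=0,\qquad\Theta=(\kappa+O(\varepsilon))|\zeta_1|^2\ \text{ if }a=(0,1).$$

Thus $\Theta=0$ on $\Phi^{-1}\Gamma_0$, and $\Theta\ge3b$ on $\Phi^{-1}\Gamma_1$ for some $b>0$.

*Step 3. The norm.* For small $r>0$ define

$$q(\xi)=\big(1+2a\cdot\xi+2r^3\hat H(\xi/r^2)\big)^{1/2},\qquad\xi\in r^2\mathbb D.$$

This function is convex, because $q\nabla^2q=r^{-1}\nabla^2\hat H-\nabla q\otimes\nabla q$ and $\nabla q$ remains bounded as $r\to0$. Consider the seminorm

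$$P_0(\xi,c)=\max_{\xi'\in r^2\mathbb D}\big|cq(\xi')+\nabla q(\xi')\cdot(\xi-c\xi')\big|.$$

If $c>0$ and $\xi/c\in r^2\mathbb D$, the expression under the modulus is $c(1+O(r^2))>0$. By convexity, $P_0(\xi,c)=cq(\xi/c)$ there. Therefore, for $\zeta\in\operatorname{int}\mathbb D$, the gradient of $P_0^2/2$ at $(r^2\zeta,1)$ is

$$y=a+r\nabla\hat H(\zeta),\qquad y_0=1+r^2a\cdot\zeta+r^3(2\hat H-\zeta\cdot\nabla\hat H). \tag{4.5}$$

Define an affine function on $L$ by

$$\ell=\frac{1-y_0}{r^3}-2\ \text{ if }a=0,\qquad\ell=\frac{y_0-1}{r^2}-\frac{a\cdot(y-a)}{2r}\ \text{ if }a=(0,1).$$

For $\zeta\in\hat\Sigma$, its value at (4.5) is $\Theta(\zeta)+O(r)$. Fix $r$ so small that this error is less than $b/2$ and all points (4.5) lie in $U$. Choose small neighborhoods $U_j$ of $\Gamma_j$ such that

$$\ell<b\ \text{ for }\zeta\in\Phi^{-1}\overline{U_0},\qquad\ell>2b\ \text{ for }\zeta\in\Phi^{-1}\overline{U_1}. \tag{4.6}$$

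Lemma 4.1 now supplies a path and a number $\delta$.

The seminorm $P_0$ is a locally uniform limit of strictly convex norms $P$ that are $C^\infty$ away from the origin. Their gradients converge uniformly on compact subsets of the open cone considered above [17, Theorem 25.7]. Take such a norm $P$, sufficiently close to $P_0$, as the norm of $L^*$. Then $J_L^*(r^2\zeta,1)$ lies in $U$ for $\zeta$ near $\hat\Sigma$ and satisfies (4.6). The resulting norm on $B$ is smooth and strictly convex, and $\rho_{B^*}(\tau)\le C\tau^2$.

*Step 4. The iterates.* With $\xi^n=r^2\zeta^n$, the recursion (4.4) becomes

$$\zeta^{n+1}=\zeta^n+\frac{\lambda_n}{r}\,i\nabla\tilde H(\zeta^n),\qquad\tilde H(\zeta)=r^{-3}\Big(\tfrac12P(r^2\zeta,1)^2-\tfrac12-r^2a\cdot\zeta\Big).$$

By the choice of $P$, the function $\tilde H$ is as $C^1$-close to $\hat H$ near $\hat\Sigma$ as we wish. Each step is orthogonal to $\nabla\tilde H$, so $|\tilde H(\zeta^{n+1})-\tilde H(\zeta^n)|\le C\lambda_n^2$. If $\delta_0$ is small, induction shows that all iterates starting on $\hat\Sigma$ remain in a prescribed small neighborhood of $\hat\Sigma$. They therefore give sequences satisfying (1.2). Since $u^n$ is bounded, (1.3) holds as well.

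Start the recursion on the $\Phi$-preimage of the path from Lemma 4.1. For $P$ close enough to $P_0$ and $\delta_0$ small enough, the points $\Phi(\zeta^n(s))$ satisfy (4.2). Here $\tau_n=(1+\kappa|\zeta_1^n|^2)\lambda_n/r$ if $a=0$, and $\tau_n=\lambda_n/r$ otherwise. Choose $N(n)$ with

$$\sum_{k=n}^{N(n)}\omega_k>n\sum_{k<n}\omega_k.$$

For the value of $s$ given by the lemma, (4.6) shows that the $\omega$-averages of $\ell(y^n,y_0^n)$ have lower limit at most $b$ and upper limit at least $2b$. ∎

Theorems 3.2 and 4.2 together give the criterion.

**Theorem 4.3.** *Let $B$ be finite-dimensional, and let (ii), (iii) hold. The following are equivalent.*

1) *For every smooth and strictly convex norm on $B$, the averages (1.4) of every sequence generated by (1.2), (1.3) converge.*

2) *The problem (1.1) contains no double rotation.*

**Corollary 4.4.** *Let $\Omega=B$ and $Ax=Tx-f$, where $T$ is linear and monotone and $f$ belongs to its range. Then assertion 1) of Theorem 4.3 holds if and only if $T$ is injective, or the skew form $\langle Ty,y'\rangle$ has rank at most two on the subspace $\{y:\langle Ty,y\rangle=0\}$.*

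*Proof.* The vectors $e_j$ of a double rotation lie in this subspace, the form has rank four on their span, and $Te_0=0$. Conversely, if both conditions fail, take $0\ne e_0\in\ker T$ and choose $e_1,\dots,e_4$ as in Step 1 of Theorem 3.2. ∎

The initial points in Theorem 4.2 are specially selected. Our last theorem shows that, for a nonlinear operator, the bad initial points can fill an open set. Its proof does not use Lemma 4.1.

**Theorem 4.5.** *There are a smooth and strictly convex norm on $\mathbb R^5$, arbitrarily close to the Euclidean norm, a skew matrix $S$, a finite convex function $f$, a nonempty open set $\mathcal U$, and $\delta>0$ with the following property. For $\Omega=\mathbb R^5$ and $A=S+\partial f$, conditions (i)–(iii) hold. If*

$$\sum\lambda_n=\infty,\qquad0<\lambda_n\le\frac{\delta}{(t_n+2)\ln^2(t_n+2)}, \tag{4.7}$$

*then every sequence (1.2) with $x^0\in\mathcal U$ satisfies (1.3), and its averages (1.4) diverge.*

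Condition (4.7) holds for $\lambda_n=\alpha(n+1)^{-\gamma}$ whenever $1/2<\gamma\le1$ and $0<\alpha\le\alpha_0(\gamma)$.

*Proof.* We choose small constants $\kappa$, $\varepsilon$, $r_0$, in this order. The constants implied by $O(\cdot)$ are absolute.

*Step 1. The norm and the operator.* For $\varphi=(\zeta_1,\zeta_2,c)\in\mathbb C^2\times\mathbb R$ put $d=|\zeta_1|^2-|\zeta_2|^2$, and define the dual norm by

$$\|\varphi\|_*^4=|\varphi|^4+\varepsilon\big(d^2+c\operatorname{Re}(\zeta_1^2\bar\zeta_2)\big).$$

For small $\varepsilon$ this is a smooth and strictly convex norm with $\rho_{B^*}(\tau)=O(\tau^2)$. The homogeneous maps $J$ and $J^*$ are $O(\varepsilon)$-close to the identity in $C^2$ near the unit sphere. The components of $x=J^*\varphi$ satisfy

$$\begin{aligned}\|\varphi\|_*^2\,x_1&=(|\varphi|^2+\varepsilon d)\zeta_1+\tfrac\varepsilon2c\bar\zeta_1\zeta_2,\\ \|\varphi\|_*^2\,x_2&=(|\varphi|^2-\varepsilon d)\zeta_2+\tfrac\varepsilon4c\zeta_1^2,\\ \|\varphi\|_*^2\,x_3&=|\varphi|^2c+\tfrac\varepsilon4\operatorname{Re}(\zeta_1^2\bar\zeta_2).\end{aligned} \tag{4.8}$$

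Let $Sx=(-ix_1,-2ix_2,0)$. Put $a(r)=re^{-1/r}$ and $p(r)=r^2e^{-1/r}$ for $r>0$, and extend both by zero to $r\le0$. Define

$$r(\varphi)=|\varphi|^2-1,\qquad G(\varphi)=\big(c,\ d-a(r)\big)\in\mathbb R^2,$$

$$g(x)=(r+\kappa|G|)(Jx),\qquad f(x)=\int_0^{g(x)}p(t)\,dt.$$

On $\{|x|>1/4\}$, the Hessian of $r\circ J$ is $2\,\mathrm{Id}+O(\varepsilon)$. The second derivatives of $G\circ J$ are bounded there, because $a'(r)$ and $(1+r)a''(r)$ are bounded. For small $\kappa$, the function

$$g=\max_{|\nu|\le1}(r+\kappa\nu\cdot G)\circ J$$

is therefore locally convex in this region. Also $g<0$ on $\{|x|\le1/2\}$, so $f$ vanishes there. As $p$ is nonnegative and nondecreasing, $f$ is locally convex everywhere, and hence convex. Thus $A$ is maximal monotone and $0\in M$.

*Step 2. An invariant region.* Let

$$\mathcal R=\{\varphi:0<r<r_0,\ |G|<p(r)\}.$$

Consider one step from $\varphi=Jx\in\mathcal R$ with $\lambda\le\varepsilon p$, where $p=p(r)$. If $r_0$ is small enough, then throughout $\mathcal R$

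$$\frac{p(g)}{p(r)}=1+O(\varepsilon),\qquad G'\varphi=O(\varepsilon),\qquad G'G'^{\,T}=\operatorname{diag}(1,4)+O(\varepsilon),$$

where $G'$ is the Jacobian matrix. We may also assume $r_0\le\varepsilon$ and $p'\le\varepsilon/5$ on $(0,r_0)$. By the formula for the subdifferential of a maximum,

$$\varphi^+=\varphi+\lambda(ix_1,2ix_2,0)-\lambda p\,\big(2\varphi+\kappa G'^{\,T}\nu+O(\varepsilon)\big), \tag{4.9}$$

where $|\nu|\le1$ and $\nu\cdot G=|G|$.

By (4.8), the skew term changes $|\zeta_1|^2$ and $|\zeta_2|^2$ to first order by $O(\varepsilon\lambda|c|)=O(\varepsilon\lambda p)$. All second-order terms are $O(\lambda^2)=O(\varepsilon\lambda p)$. Hence

$$r^+-r=-\lambda p\,(4+O(\varepsilon)),\qquad G^+-G=-\lambda p\,\big(\kappa\operatorname{diag}(1,4)\nu+O(\varepsilon)\big). \tag{4.10}$$

In particular, $0<r^+<r$ and $p(r^+)\ge(1-\varepsilon\lambda)p$.

If $|G|\le p/2$, then (4.10) gives $|G^+|<p(r^+)$. If $|G|>p/2$, then, since $\varepsilon$ is much smaller than $\kappa$,

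$$|G^+|\le|G|+\nu\cdot(G^+-G)+\frac{|G^+-G|^2}{2|G|}\le|G|-\frac\kappa2\lambda p<p(r^+).$$

So $\varphi^+\in\mathcal R$ in both cases.

Put $W=e^{1/r}$. Then $dW/dr=-1/p$, and

$$p=\frac1{W\ln^2W},\qquad a=\frac1{W\ln W},\qquad3\lambda\le W^+-W\le5\lambda. \tag{4.11}$$

Let $\mathcal U=J^*(\mathcal R\cap\{r>r_0/2\})$, which is open and nonempty, and let $x^0\in\mathcal U$. As long as the preceding estimates apply,

$$3t_n\le W_n\le e^{2/r_0}+5t_n.$$

For small $\delta$, (4.7) then implies $\lambda_n\le\varepsilon p(r_n)$. By induction, the estimates apply at every step. It follows that $r_n\to0$. By (4.10), $\sum\lambda_np(r_n)<\infty$. Hence $\sum\lambda_n^2<\infty$, and (1.3) holds.

*Step 3. A slowly drifting phase.* We have $c_n\to0$ and $|\zeta_1^n|^2,|\zeta_2^n|^2\to1/2$. Let $\vartheta_n=2\arg\zeta_1^n-\arg\zeta_2^n$, with the arguments continued from step to step. Use (4.8), (4.9) and the relations $d=a+O(p)$, $\|\varphi\|_*^2=1+O(r)$ and $ra=p$. They give

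$$\vartheta_{n+1}-\vartheta_n=4\varepsilon\lambda_na(r_n)+O(\lambda_np(r_n)).$$

The error terms are summable, while $\sum\lambda_na(r_n)=\infty$ by (4.11). Thus $\vartheta_n\to\infty$, with increments tending to zero.

On the other hand, fix $\beta\in(0,1)$. If $\beta t_m\le t_n\le t_m$, then

$$\sum_{n\le k<m}\lambda_ka(r_k)\le\frac{t_m}{W_n\ln W_n}\le\frac1{3\beta\ln W_n}.$$

So $\vartheta_m-\vartheta_n\to0$ as $m\to\infty$, uniformly over these $n$. The remaining indices have total weight at most $\beta+o(1)$ in $v^m$. By (4.8), $x_3^n=\frac{\varepsilon}{8\sqrt2}\cos\vartheta_n+o(1)$. Letting $\beta\to0$, we obtain

$$v_3^m=\frac{\varepsilon}{8\sqrt2}\cos\vartheta_m+o(1).$$

The accumulation points of this sequence fill a nondegenerate interval. ∎

We close with two remarks on the scope of the results.

**Remark 4.6.** Corollary 3.3 and Theorem 4.5 show that four is the largest dimension in which Bruck's theorem holds for all smooth and strictly convex norms. The bound three on the codimension of $M$ is also sharp: apply Theorem 4.2 to $Ax=(x_2,-x_1,x_4,-x_3,0)$ on $\mathbb R^5$.

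**Remark 4.7.** The criterion concerns convergence in all norms simultaneously. It does not decide convergence for a given problem with a double rotation in one given norm. The proof of Theorem 3.2 uses compactness and relative interiors, and we make no claim for infinite-dimensional spaces.
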